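# The Exact Limit of Competition-Based Resilience on Large Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ballotta, Como, Shamma, and Schenato proposed the Friedkin–Johnsen dynamics as a defense of average consensus against malicious agents, and left open the design of the network and of agent-dependent competition. We determine how much these choices can achieve on large networks of maximum degree $\Delta\ge3$. Priors are i.i.d. with unit variance, and $M$ adversarially placed agents hold their priors corrupted by uncorrelated noises of variance $d$. For fixed $\Delta,M,d$, as the network grows, no topology, constant nonnegative weights, and competition parameters give an asymptotic consensus error below
$$\kappa M(1+d)+2\sqrt{(1+\kappa)M(1+d)},\qquad \kappa=\frac{\Delta}{(\Delta-1)(\Delta-2)}.$$
Regular expanders of growing girth attain this value with uniform weights and one common competition parameter. The proof rests on a sharp inequality for the hitting probabilities of Markov chains on bounded-degree graphs, which does not require reversibility.

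## I. Introduction

"Good fences make good neighbors," and the proverb applies to networked control systems. An agent that fully trusts its neighbors passes on whatever an intruder tells them, while an agent that trusts nobody learns nothing.

Ballotta, Como, Shamma, and Schenato [1] turned this tension into a protocol. Each agent runs the Friedkin–Johnsen (FJ) dynamics [3] and anchors to its own prior with a weight $\lambda$, called competition. They studied how to tune $\lambda$ on a given network, and closed by asking for parameters that differ across agents and for a robust topology. The journal version [2] observes numerically that connectivity and balanced degrees help, and again leaves heterogeneous competition to future work.

We solve both design problems jointly, in the limit of large networks where each agent has at most $\Delta$ links. The designer chooses the graph, any row-stochastic weights, and one parameter per agent. The adversary then chooses which $M$ agents to corrupt. We find the exact limit of the best achievable error, and show that **a regular expander of large girth with uniform weights and uniform competition already attains it**. Moreover, in any asymptotically optimal design almost all agents have exactly $\Delta$ links.

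The main difficulty is that asymmetric weights can reduce the exposure of an attacker's immediate neighbors, so distances cannot be treated one at a time. We handle all distances together through a recursion along loop-erased random walks.

Section II gives the model. Section III proves the lower bound and constructs networks that attain it. Section IV compares the result with the literature, and Section V lists open questions. Two elementary inequalities are proved in the Appendix.

## II. Setup

The agents $\mathcal V=\{1,\dots,N\}$ communicate over a connected simple undirected graph, in which $\mathcal N_i$ is the neighborhood of $i$. A set $\mathcal M$ of $M\ge1$ agents is malicious, and the remaining set $\mathcal R$ of $R=N-M$ agents is regular.

**Assumption 1 (Priors and attack, as in [1]).** The priors $\theta_i$ are i.i.d. with zero mean and unit variance. A malicious agent $m$ keeps the constant state $\tilde\theta_m=\theta_m+v_m$. The noises $v_m$ have zero mean and variance $d\ge0$, and are uncorrelated with each other and with the priors.

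**Assumption 2 (Designs).** A *design* consists of a graph of maximum degree at most $\Delta\ge3$, a row-stochastic matrix $W$ with $W_{ij}=0$ for $j\notin\mathcal N_i\cup\{i\}$, and parameters $\lambda_i\in(0,1]$.

Unlike [1], we allow asymmetric weights and self-loops. Regular agents start from their priors and update as
$$x_i(k+1)=\lambda_i\theta_i+(1-\lambda_i)\sum_jW_{ij}x_j(k).$$
Let $x$ be the steady state and $\bar\theta_{\mathcal R}$ the average of the regular priors. The consensus error of [1] and its worst case are
$$e_{\mathcal R}=\mathbb E\Big[\sum_{i\in\mathcal R}(x_i-\bar\theta_{\mathcal R})^2\Big],\qquad e^{\rm wc}=\max_{|\mathcal M|=M}e_{\mathcal R}.$$

**Remark 1 (Zero competition).** Allowing $\lambda_i=0$ does not lower the infimum of the error. The steady state for the parameters $\lambda_i+\varepsilon(1-\lambda_i)$ is the Abel mean $\sum_k\varepsilon(1-\varepsilon)^kx(k)$ of the original trajectory. It tends to the original steady state, if one exists, as $\varepsilon\to0$.

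Throughout, $\Delta,M,d$ are fixed and sequences of designs have $N\to\infty$. We write
$$D=M(1+d),\qquad q=\Delta-1,\qquad T_*=1+\kappa=\frac{q^2+1}{q(q-1)}.$$

## III. Limits of Resilient Consensus

### A. Consensus Error and Hitting Probabilities

Let $\Lambda=\operatorname{diag}(\lambda_i)$, $A=(I-\Lambda)W$, and $G=(I-A)^{-1}$. Consider the walk that, at agent $i$, is killed with probability $\lambda_i$ and otherwise moves according to $W$. Started at $i$, it visits $j$ with probability $F_{ij}=G_{ij}/G_{jj}$. It is killed at $j$ with probability $L_{ij}=F_{ij}L_{jj}$, where $L=G\Lambda$ is row-stochastic. Define
$$\ell=\|L\|_F^2,\qquad s_m=\sum_iF_{im}^2\ge1,\qquad s_{\max}=\max_ms_m.$$
Here $\ell-1$ is the error without attackers, and $s_m-1$ is the total squared displacement of the other agents when a lone attacker $m$ shifts its state by one unit. Let $\mathcal U$ consist of the $u=\lceil\sqrt N\rceil$ agents with the largest $s_m$, and put $s=\min_{m\in\mathcal U}s_m$.

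**Lemma 1 (Splitting the error).**

(a) Every design satisfies $e^{\rm wc}\le\ell-1+D(s_{\max}-1)+2M\sqrt{Ns_{\max}}/R$.

(b) If $e^{\rm wc}$ is bounded along a sequence of designs, then so are $\ell$ and $s_{\max}$, and $e^{\rm wc}\ge\ell-1+D(s-1)-o(1)$.

*Proof.* Fix $\mathcal M$. Let $H_{im}$ be the probability that the walk from $i$ visits $\mathcal M$, first at $m$, with time zero included. Let $L^{\mathcal M}_{ij}$ be the probability that it is killed at $j$ without visiting $\mathcal M$. Conditioning on the first step gives $x=L^{\mathcal M}\theta+H\tilde\theta_{\mathcal M}$. Hence
$$e_{\mathcal R}=\big\|L^{\mathcal M}_{\mathcal{RR}}-\tfrac1R\mathbf 1\mathbf 1^\top\big\|_F^2+(1+d)(\|H\|_F^2-M).\tag{1}$$
Since $L^{\mathcal M}\mathbf 1+H\mathbf 1=\mathbf 1$, this equals
$$\|L^{\mathcal M}\|_F^2-1+(1+d)(\|H\|_F^2-M)+\tfrac2R(\mathbf 1^\top H\mathbf 1-M).\tag{2}$$
Part (a) follows from $0\le L^{\mathcal M}\le L$, $H_{im}\le F_{im}$, and $\sum_iF_{im}\le\sqrt{Ns_m}$.

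For (b), let $e^{\rm wc}\le E$. The strong Markov property gives, for $m\in\mathcal M$,
$$F_{im}=\sum_{m'\in\mathcal M}H_{im'}F_{m'm},\qquad L=L^{\mathcal M}+HL_{\mathcal M\cdot}.\tag{3}$$
By (1) and (3), $s_m\le M\|H\|_F^2\le B:=M(M+E)$. Every agent belongs to some attack set, so $s_{\max}\le B$.

Now draw $\mathcal M$ uniformly among the $M$-subsets of $\mathcal U$, and put
$$\zeta=\sum_{m\ne m'\in\mathcal M}F_{m'm}+\ell^{-1/2}\sum_{m\in\mathcal M}\|L_{m\cdot}\|.$$
By Cauchy–Schwarz, $\mathbb E\zeta\le M^2\sqrt{B/(u-1)}+M/\sqrt u=o(1)$. Fix a set with $\zeta\le\mathbb E\zeta$. The columns of $H$ have norm at most $\sqrt B$, so (3) yields
$$\|H_{\cdot m}\|\ge\sqrt s-\sqrt B\,\zeta,\qquad\|L^{\mathcal M}\|_F\ge\sqrt\ell\,(1-\sqrt B\,\zeta).$$
The last term of (2) is nonnegative. Thus $e^{\rm wc}\ge(1-o(1))\ell-1+D(s-1)-o(1)$, which shows that $\ell$ is bounded and proves (b). ∎

### B. A Sharp Bound on Hitting Probabilities

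The sum $\sum_jF_{ij}^2$ is the expected number of agents visited by both of two independent walks from $i$. For simple random walk on the $\Delta$-regular tree, $F_{ij}=q^{-\operatorname{dist}(i,j)}$ and the sum equals $T_*$. We show that no rarely killed walk does better on average.

We first need a local inequality. For a positive probability vector $p\in\mathbb R^n$ and a positive vector $C\in\mathbb R^n$, define
$$\Psi_i(p,C)=\min_{0\le y_k\le1}\ \Big(\sum_{k\ne i}p_k(1-y_k)\Big)^2+\sum_{k\ne i}C_ky_k^2,$$
which is nondecreasing in $C$. Set
$$c=\frac{(q+1)^4}{2q^2(q-1)^4},\qquad\delta=\min_{T\ge1}\Big[(T-T_*)\Big(1-\frac{T_*^3}{T^3}\Big)+\frac c{T^2}\Big].$$
The bracket is continuous and positive, and tends to infinity with $T$. So $\delta>0$, and $\delta$ depends only on $\Delta$.

**Lemma 2 (Local inequality).** If $1\le n\le\Delta$ and $0<C_k\le q/\Delta$ for all $k$, then
$$1+\sum_k\frac{p_k^2}{C_k}+c\sum_kC_k^2-c\sum_i\Psi_i(p,C)^2\ \ge\ T_*+\delta\,\mathbb 1_{\{n<\Delta\}}.\tag{4}$$

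The proof is in the Appendix. The two terms multiplied by $c$ will telescope when summed over the network.

**Proposition 1 (The regular tree is extremal).** Consider a design in which at least a fraction $\nu\ge0$ of the agents have degree below $\Delta$. For every integer $r\ge2$ and every $\eta\in(0,\frac12]$,
$$\frac1N\sum_{\operatorname{dist}(i,j)\le r}F_{ij}^2\ \ge\ T_*+\nu\delta-c\Delta\Big(\frac1{r-1}+\eta^2\Big)-\frac{2\Delta^{r+1}}{\eta}\,\frac{\operatorname{tr}L}{N},$$
where the sum is over ordered pairs and includes $i=j$.

*Proof.* **Step 1: loop erasure.** Erase the loops of the walk as they form. Each step either appends a new vertex to the current self-avoiding path, or cuts the path back to a vertex already on it. Let $\Gamma$ be the path when the walk is killed.

Let $\gamma$ be a self-avoiding path from $o$ to $j$, with $|\gamma|$ edges. For the walk started at $o$, let $g(\gamma)$ be the expected number of times at which the current path equals $\gamma$. Put $w(\gamma)=g(\gamma)/G_{jj}$. Then $w=1$ on one-vertex paths, and
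$$\sum_{\gamma:\,o\to j}w(\gamma)=G_{oj}/G_{jj}=F_{oj}.\tag{5}$$

Let $P_h(\gamma)$ be the probability that $\Gamma$ begins with $\gamma$ and has at least $|\gamma|+h$ edges. For $k\in\mathcal N_j\setminus\gamma$, write $\gamma k$ for the path extended by $k$.

The path $\Gamma$ begins with $\gamma k$ exactly when, at some time, the current path is $\gamma$, the next step goes to $k$, and the walk never visits $\gamma$ again. That time is the last visit to $\gamma$, so it is unique. Therefore
$$P_0(\gamma k)=g(\gamma)A_{jk}\Pr\nolimits_k(\text{the walk never visits }\gamma).$$
In particular, the one-edge path $jk$ has $P_0(jk)=G_{jj}A_{jk}\Pr_k(\text{the walk never visits }j)$. Also $\sum_kP_0(jk)=1-L_{jj}$. Hence the numbers
$$p_{jk}=P_0(jk)+L_{jj}/|\mathcal N_j|,\qquad k\in\mathcal N_j,$$
form a positive probability vector. Since avoiding $\gamma$ implies avoiding $j$,
$$P_h(\gamma k)\le P_0(\gamma k)\le w(\gamma)\,p_{jk}.\tag{6}$$

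**Step 2: a recursion on directed edges.** For adjacent $i,j$, define
$$C^1_{ij}=1,\qquad C^{h+1}_{ij}=\max\{\eta,\ \Psi_i(p_{j\cdot},C^h_{j\cdot})\}.$$
The choice $y_k=1/\Delta$ shows inductively that $\eta\le C^h_{ij}\le q/\Delta$ for $h\ge2$.

Let $S_h(\gamma)$ be the sum of $w(\gamma')^2$ over the self-avoiding paths $\gamma'$ that begin with $\gamma$ and have fewer than $|\gamma|+h$ edges. We claim that, if the last edge of $\gamma$ is $(i,j)$, then
$$P_h(\gamma)^2\le C^h_{ij}\,S_h(\gamma),\qquad h\ge1.\tag{7}$$
For $h=1$, summing (6) over $k$ gives $P_1(\gamma)\le w(\gamma)$, as required. Suppose (7) holds for $h$. For any $y_k\in[0,1]$, with sums over $k\in\mathcal N_j\setminus\gamma$,
$$P_{h+1}(\gamma)=\sum_kP_h(\gamma k)\le w(\gamma)\sum_k(1-y_k)p_{jk}+\sum_ky_k\sqrt{C^h_{jk}S_h(\gamma k)}.$$
Apply Cauchy–Schwarz, noting that $S_{h+1}(\gamma)=w(\gamma)^2+\sum_kS_h(\gamma k)$ and $\mathcal N_j\setminus\gamma\subseteq\mathcal N_j\setminus\{i\}$. Minimizing over $y$ gives (7) for $h+1$.

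**Step 3: summation.** Let $2\le h\le r$. By (5), the nonnegativity of $w$, and (7),
$$\sum_{j:\operatorname{dist}(o,j)\le r}F_{oj}^2\ \ge\ 1+\sum_{k\in\mathcal N_o}S_h(ok)\ \ge\ 1+\sum_{k\in\mathcal N_o}\frac{P_h(ok)^2}{C^h_{ok}}.$$
We have $P_h(ok)^2\ge p_{ok}^2-2(p_{ok}-P_h(ok))$, where the differences are nonnegative and satisfy
$$\sum_k\big(p_{ok}-P_h(ok)\big)=\Pr\nolimits_o(|\Gamma|\le h)\le\sum_{j:\operatorname{dist}(o,j)\le r}L_{jj}.$$
Apply Lemma 2 at $o$, and use $\Psi_i(p_{o\cdot},C^h_{o\cdot})^2\ge(C^{h+1}_{io})^2-\eta^2$. This gives
$$\begin{aligned}\sum_{j:\operatorname{dist}(o,j)\le r}F_{oj}^2\ \ge\ &T_*+\delta\,\mathbb 1_{\{|\mathcal N_o|<\Delta\}}+c\sum_{i\in\mathcal N_o}(C^{h+1}_{io})^2-c\sum_{k\in\mathcal N_o}(C^h_{ok})^2\\&-c\Delta\eta^2-\frac2\eta\sum_{j:\operatorname{dist}(o,j)\le r}L_{jj}.\end{aligned}$$
Average over $o\in\mathcal V$ and $h=2,\dots,r$. The sums of squares over directed edges telescope in $h$, and contribute at least $-c\Delta/(r-1)$. A ball of radius $r$ has at most $\Delta^{r+1}$ vertices, which bounds the last term. ∎

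### C. The Trade-off between Accuracy and Exposure

**Proposition 2 (Accuracy *vs.* exposure).** Along a sequence of designs, let $\ell$ and $s_{\max}$ be bounded, and let at least a fraction $\nu\ge0$ of the agents have degree below $\Delta$. Then
$$\frac1\ell+\frac{T_*+\nu\delta}{s}\le1+o(1).\tag{8}$$

*Proof.* Let $s_{\max}\le B$, and define
$$a_m=\frac1N\sum_iF_{im}\le\sqrt{B/N},\qquad f_m=\sum_i(F_{im}-a_m)^2=s_m-Na_m^2.$$
Since $L$ is row-stochastic, $\sum_mL_{mm}a_m=1$. Also $\ell=\sum_mL_{mm}^2s_m$. By Cauchy–Schwarz,
$$\frac1\ell\le\sum_m\frac{a_m^2}{s_m}=1-\frac1N\sum_m\frac{f_m}{s_m}\le1-\frac1s\Big(\frac1N\sum_mf_m-\frac{uB}N\Big).\tag{9}$$
The last step uses $s_m\le s$ outside $\mathcal U$, and $f_m\le B$.

For any $r$,
$$f_m\ge\sum_{i:\operatorname{dist}(i,m)\le r}F_{im}^2-2\Delta^{r+1}\sqrt{B/N}.$$
Moreover, $\operatorname{tr}L/N\le\sqrt{\ell/N}\to0$. Apply Proposition 1, let $N\to\infty$, and then let $r\to\infty$ and $\eta\to0$. We obtain $\liminf\frac1N\sum_mf_m\ge T_*+\nu\delta$, and (9) gives (8). ∎

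### D. Optimal Networks

Call a sequence of $\Delta$-regular graphs *high-girth expanders* if their girth tends to infinity and the uniform weights $W=\text{adjacency}/\Delta$ have second-largest eigenvalue at most a fixed $\mu\in[0,1)$.

Such graphs exist for all large $N$ with $N\Delta$ even. A uniformly random $\Delta$-regular graph has girth above any fixed number with probability bounded away from zero [4]. For every $\varepsilon>0$, its second adjacency eigenvalue is at most $2\sqrt{\Delta-1}+\varepsilon$ with probability tending to one [5]. It suffices to let the required girth grow slowly.

**Proposition 3 (Error on high-girth expanders).** On high-girth expanders, use uniform weights and a common $\lambda$ with $\frac q{q-1}\lambda\sqrt N\to\tau\in(0,\infty)$. Then $\ell\to1+T_*\tau^2$, $s_m\to T_*+\tau^{-2}$ uniformly in $m$, and
$$e^{\rm wc}\to\kappa D+T_*\tau^2+D\tau^{-2}.\tag{10}$$

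*Proof.* Let $\mathbf e_m$ be the $m$th unit vector. Write $G\mathbf e_m=\mathbf 1/(N\lambda)+y$, where $y\perp\mathbf 1$ and
$$(I-(1-\lambda)W)\,y=\mathbf e_m-\mathbf 1/N.$$
On $\mathbf 1^\perp$, the inverse of this matrix has norm at most $1/(1-\mu)$.

Put $g_0=q/(q-1)$ and fix $r\ge1$. Let $\chi_i=g_0q^{-\operatorname{dist}(i,m)}$ within distance $r$ of $m$, and $\chi_i=0$ elsewhere. For large $N$, the ball of radius $r+1$ around $m$ is a tree. Then $(I-W)\chi-\mathbf e_m$ vanishes except at distances $r$ and $r+1$, where its entries are $\pm g_0q^{-r}/\Delta$. Its norm is therefore $O(q^{-r/2})$.

For fixed $r$, the vectors $\lambda W\chi$ and $\mathbf 1/N$, and the projection of $\chi$ on $\mathbf 1$, all have norm $o(1)$. Consequently $\|y-\chi\|\le O(q^{-r/2})+o(1)$. Letting $N\to\infty$ and then $r\to\infty$ gives, uniformly in $m$,
$$G_{mm}\to g_0,\qquad\|G\mathbf e_m\|^2=\frac1{N\lambda^2}+\|y\|^2\to g_0^2(\tau^{-2}+T_*).$$
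The first two claims follow from $\ell=\lambda^2\sum_m\|G\mathbf e_m\|^2$ and $s_m=\|G\mathbf e_m\|^2/G_{mm}^2$. Lemma 1(a) and (b) then give (10). ∎

Thus every point of the curve $1/\ell+T_*/s=1$ with $\ell>1$ is attained in the limit. The preceding results combine into the main theorem.

**Theorem 1 (Exact limit of competition).** Under Assumptions 1–2, fix $\Delta\ge3$, $M\ge1$, and $d\ge0$, and let
$$e^*=\kappa D+2\sqrt{(1+\kappa)D}.$$

(i) Every sequence of designs satisfies $\liminf e^{\rm wc}\ge e^*$.

(ii) On high-girth expanders with uniform weights and a common $\lambda$, we have $e^{\rm wc}\to e^*$ if and only if
$$\lambda\sqrt N\ \to\ \frac{\Delta-2}{\Delta-1}\Big(\frac D{1+\kappa}\Big)^{1/4}.$$

(iii) In any sequence of designs with $e^{\rm wc}\to e^*$, all but $o(N)$ agents have degree exactly $\Delta$.

*Proof.* Consider a subsequence along which $e^{\rm wc}$ is bounded and at least a fraction $\nu\ge0$ of the agents have degree below $\Delta$. Put $T=T_*+\nu\delta$. Cauchy–Schwarz gives
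$$(\ell+Ds)\Big(\frac1\ell+\frac Ts\Big)\ge\big(1+\sqrt{DT}\big)^2.$$
By Lemma 1(b) and Proposition 2,
$$\liminf e^{\rm wc}\ge\big(1+\sqrt{DT}\big)^2-1-D=D(T-1)+2\sqrt{DT}.$$
Taking $\nu=0$ proves (i). The bound strictly increases with $\nu$, which proves (iii).

The right side of (10) has the unique minimizer $\tau=(D/T_*)^{1/4}$, with value $e^*$. This proves sufficiency in (ii).

For necessity, Lemma 1(b) shows that $\ell$ and $s_{\max}$ are bounded. We have $\ell\ge\sum_mL_{mm}^2\ge N\lambda^2$. The decomposition of $G\mathbf e_m$ above gives $\|G\mathbf e_m\|\ge1/(\lambda\sqrt N)$ and $G_{mm}\le1/(N\lambda)+1/(1-\mu)$, so
$$s_m^{-1/2}\le N^{-1/2}+\lambda\sqrt N/(1-\mu).$$
Hence $\lambda\sqrt N$ stays bounded away from $0$ and $\infty$. By (10), each of its limit points corresponds to the minimizer. ∎

**Remark 2 (The cost of sparsity).** The experiments of [1] include $\Delta=3$, $M=1$, and $d=10$. For these values, $e^*\approx26.99$ and the optimal competition is asymptotic to $0.724/\sqrt N$. Raising the degree to $4$ or $10$ gives $e^*\approx15.90$ or $8.61$. These are limits as $N\to\infty$, not bounds for the 100-agent networks simulated there. Of the two terms in $e^*$, tuning $\lambda$ affects only the second, as (10) shows. The first is the displacement of agents near the attackers.

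## IV. Comparison with Existing Literature

The closest works are [1] and [2]. They analyze a common parameter on a given network, and [2] compares topologies numerically. Theorem 1(i) holds over all topologies, weights, and parameter profiles allowed by Assumption 2. Part (iii) proves a form of the degree-balance observation of [2], under a cap on the maximum degree. Abedini et al. [6] recently studied attacks on FJ dynamics, with closed forms for star and complete networks. We know of no earlier determination of the optimal error under a degree constraint.

Expanders are known to perform well under other criteria. Kar, Aldosari, and Moura [7] use Ramanujan graphs for fast convergence. Yazıcıoğlu, Abbas, and Shabbir [8] show that random regular graphs of large degree are nearly optimal against additive noise. Those criteria are functions of the spectrum of a symmetric Laplacian. Proposition 1 is in the spirit of the Alon–Boppana bound [9], since the regular tree is extremal, but it concerns hitting probabilities and also covers nonreversible chains.

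Several tools are classical. The representation of stubborn agents' influence by random walks appears in [10], [11], and the column sums of hitting probabilities are the harmonic influence of [12]. Loop erasure and its last-exit decomposition are due to Lawler; see [13]. The recursion defining $C^h$ is modeled on the series and parallel laws for conductances on trees [14]. The new ingredients are the use of (6) to run this recursion on arbitrary graphs, the telescoping inequality (4), and the trade-off (8).

## V. Conclusion and Future Research

For a fixed attack size on large networks of maximum degree $\Delta$, we have determined the best worst-case error of FJ dynamics with constant nonnegative weights. Asymptotically, neither heterogeneous competition nor nonuniform weights improve on the protocol of [1] run on a high-girth expander.

The theorem does not cover signed or time-varying weights, or nonlinear rules such as W-MSR [15]. It would also be interesting to let $M$ grow with $N$, to place the attackers at random, or to constrain only the average degree.

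## Appendix

### A. A Tangent-Plane Inequality

Define
$$\varphi(p,t)=\frac{p^4}{t^2}-\frac{(1-p)^4}{(1-t)^2},\qquad p_*=\frac1{q+1},\qquad t_*=\frac1{q^2+1}.$$
At $(p_*,t_*)$, both $p^2/t$ and $(1-p)^2/(1-t)$ equal $(q^2+1)/(q+1)^2$, so $\varphi(p_*,t_*)=0$. The tangent plane of $\varphi$ there has the form
$$\pi(p,t)=\alpha(p-p_*)-\beta(t-t_*),\qquad\beta=\frac{2(q^2+1)^4}{q^2(q+1)^4}=\frac{T_*^4}c.$$
The value of $\alpha$ will not be needed.

**Lemma 3.** For $q\ge2$, we have $\pi(0,0)\le-1$, and $\varphi(p,t)\ge\pi(p,t)$ whenever $0<t\le p\le1$ and $t<1$.

*Proof.* Put $\rho=(q-1)/(q+1)$, $\omega=q+1/q$, and
$$K=\rho^2(1+\omega),\qquad X_0=\frac{2\rho^3\omega}q-\rho^4,\qquad Y_0=2\rho^3\omega q+\rho^4.$$
Then $X_0>0$, because $2\omega/q>2>\rho$. Also $Y_0\ge K^2$, because
$$\frac{Y_0}{\rho^4}\ge\frac{2(q^2+1)}\rho\ge\frac{(q+1)^3}{q-1}\ge(q+2)^2\ge(1+\omega)^2.$$
Consider the affine function
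$$\tilde\pi(p,t)=4(1+K)(p-t)-(1+X_0)(1-t)+(1-Y_0)t.$$
We show that $\varphi\ge\tilde\pi$ on the stated region, with equality at its interior point $(p_*,t_*)$. This forces $\tilde\pi=\pi$, and then $\pi(0,0)=-1-X_0\le-1$.

Let $\xi=p-t\ge0$ and $z=\xi^2/(t(1-t))$. Then
$$\frac{p^2}t=t+2\xi+z(1-t),\qquad\frac{(1-p)^2}{1-t}=1-t-2\xi+zt.$$
Multiplying the sum and the difference of these two expressions gives $\varphi=4(1+z)\xi-(1-z^2)(1-2t)$. With $X=X_0+z^2$ and $Y=Y_0-z^2$, we obtain
$$\varphi-\tilde\pi=(1-t)X+tY-4(K-z)\xi.\tag{11}$$

*Case $z>K$.* Here $Y\ge K^2-z^2\ge-2z(z-K)$. Since $\xi\le1-t$, we also have $tz\le\xi$. Thus $tY\ge-2\xi(z-K)$, and (11) is nonnegative.

*Case $0\le z\le K$.* Here $X,Y\ge0$ and $\xi=\sqrt{t(1-t)z}$. By the AM–GM inequality, it suffices to show that
$$Q(z):=XY-4z(K-z)^2\ge0.$$
At $z=\rho^2$ we have $X=2\rho^3\omega/q$, $Y=2\rho^3\omega q$, and $K-z=\rho^2\omega$. Hence $Q(\rho^2)=0$, and
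$$Q'(\rho^2)=4\rho^4\omega\big[\rho(q-1/q)-(\omega-2)\big]=0.$$
The leading terms of $Q$ are $-z^4-4z^3$, so for some constant $Q_0$,
$$Q(z)=(z-\rho^2)^2\big[Q_0-(4+2\rho^2)z-z^2\big].$$
The bracket decreases for $z\ge0$. It is nonnegative at $z=K$, because $K\ne\rho^2$ and $Q(K)=(X_0+K^2)(Y_0-K^2)\ge0$. Therefore $Q\ge0$ on $[0,K]$.

Finally, at $(p_*,t_*)$ we have $z=\rho^2$ and $(1-t)X=tY$. Both inequalities used in the second case are then equalities, so (11) vanishes. ∎

### B. Proof of Lemma 2

**Step 1: raising small entries of $C$.** By the intermediate value theorem, some $T>1$ satisfies
$$T=1+\sum_kp_k\min\{p_k/C_k,\ T\}.$$
Put $\tilde C_k=\max\{C_k,p_k/T\}$, so that $T=1+\sum_kp_k^2/\tilde C_k$. We show that replacing $C$ by $\tilde C$ does not increase the left side of (4).

Suppose that entry $k$ is raised. Then $T\ge1+p_kT$, so $p_k<1$ and $\tilde C_k\le p_k(1-p_k)\le1/4$. Thus all entries of $\tilde C$ remain at most $q/\Delta$. Cauchy–Schwarz gives $\sum_{l\ne k}p_l^2/\tilde C_l\ge(1-p_k)^2\Delta/q^2$, whence
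$$T\ge\frac1{1-p_k}+\frac\Delta{q^2}(1-p_k).$$
Together with $(1+p_k)^3\ge27p_k/4$, this implies $T^3\ge2cp_k$:

- If $q\ge3$, then $2c\le16/9$ and $T\ge1+p_k$.
- If $q=2$, then $2c=81/4$. The inequality $1/a+9a/4\ge3$ with $a=1-p_k$ gives $T\ge\frac32(1+p_k)$, so $T^3\ge\frac{729}{32}p_k\ge2cp_k$.

On $0<v\le p_k/T$, the derivative of $p_k^2/v+cv^2$ is therefore at most $-T^2+2cp_k/T\le0$. Since each $\Psi_i$ is nondecreasing in $C$, the replacement does not increase the left side of (4).

**Step 2: reduction to Lemma 3.** Put $t_k=p_k^2/(T\tilde C_k)$. Then $0<t_k\le p_k$ and $\sum_kt_k=1-1/T$. In the definition of $\Psi_i$, choose
$$y_k=\frac{t_k}{p_k}\,b\in[0,1],\qquad b=\frac{1-p_i}{1-t_i}.$$
Then $\sum_{k\ne i}p_k(1-y_k)=b/T$ and $\sum_{k\ne i}\tilde C_ky_k^2=b^2(1-t_i-1/T)/T$. Hence
$$\Psi_i(p,\tilde C)\le\frac{(1-p_i)^2}{T(1-t_i)},\qquad\tilde C_i=\frac{p_i^2}{Tt_i},$$
and the left side of (4) is at least $T+cT^{-2}\sum_i\varphi(p_i,t_i)$.

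Note that $\Delta p_*=1$ and $1-\Delta t_*=1/T_*$. Padding the sum with $\Delta-n$ copies of $(0,0)$ and applying Lemma 3 gives
$$\sum_{i=1}^n\varphi(p_i,t_i)\ge\beta\Big(\frac1T-\frac1{T_*}\Big)-(\Delta-n)\pi(0,0)\ge\beta\Big(\frac1T-\frac1{T_*}\Big)+\Delta-n.$$
Since $c\beta=T_*^4$, the left side of (4) is at least
$$T_*+(T-T_*)\Big(1-\frac{T_*^3}{T^3}\Big)+\frac{c(\Delta-n)}{T^2}\ \ge\ T_*+\delta\,\mathbb 1_{\{n<\Delta\}}.\qquad∎$$
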